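\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\f}{f_{TTRP}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Variance Bound for\\ Tensor Train Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Feng, Tang, He, Zhou and Liao
that tensor train random projection (TTRP) preserves squared norms in
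expectation and obeys an explicit variance bound. The fourth moment of the
projected norm is a polynomial in the data with nonnegative coefficients, so on
a cube centered at the origin it is largest at a constant vector. At that vector
the projection factorizes, and only the moments of a sum of independent scalars
are needed. The argument recovers the original constant under the original
hypotheses. It also identifies the vectors that attain the bound, and it shows
that Rademacher TT-cores minimize the variance itself for every input.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many computations on high-dimensional data depend only on the distances between
data points. By the Johnson--Lindenstrauss lemma \cite{JL}, these distances
nearly survive a suitable random linear map into a much smaller space. Such a
random projection is usually written as
\[
  f(\bx)=\frac{1}{\sqrt M}\bR\bx,\qquad
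  \bx\in\mathbb R^N,\quad \bR\in\mathbb R^{M\times N},
\]
and the mean and the variance of $\norm{f(\bx)}_2^2$ are the first measures of
its quality.

Since a dense $\bR$ has $MN$ entries, structured choices have been studied
widely. Achlioptas \cite{Ach} and Li, Hastie and Church \cite{LHC} used sparse
matrices. Sun, Guo, Tropp and Udell \cite{SGTU} used Khatri--Rao products, and
Rakhshan and Rabusseau \cite{RR20,RR21} drew independent rows in the tensor
train (TT) format. In the tensor train random projection (TTRP) of Feng, Tang,
He, Zhou and Liao \cite{FTHZL}, the whole matrix is a single tensor train with
TT-ranks one. Their main result \cite[Theorems 1 and 2]{FTHZL} is that TTRP is
an expected isometry whose variance is bounded in terms of the largest entry of
$\bx$ and the fourth moment of the entries of the TT-cores.

The difficulty in the variance bound is that the rows of $\bR$ are dependent.
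The proof in \cite{FTHZL} writes $\bx$ in the TT-format and expands fourfold
Kronecker products of its cores. It then estimates the diagonal and off-diagonal
terms separately, sorts pairs of rows by the number of modes in which they
differ, and collects the estimates by binomial sums. We know of no other proof
of the full statement. The closest alternative is the core-by-core induction of
\cite{RR20,RR21}; see also Meyer and Avron \cite{MA} on Kronecker-structured
trace estimation. That induction covers Gaussian TT-cores, but it yields
estimates in the Euclidean norm of $\bx$, and section \ref{sec:compare} shows
that no such estimate implies the theorem for all distributions.

Our proof has two steps: first, we replace $\bx$ by a constant vector; second,
we compute the fourth moment at that vector exactly. It needs no decomposition
of $\bx$, no induction and no matrix inequality. Both steps have precedents.
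Termwise comparison of an even moment with nonnegative coefficients is the
classical majorant argument of Hardy and Littlewood \cite{HL}. The constant
vector is the worst case in the analysis of unstructured projections in
\cite{Ach}, and Ahle et al.\ \cite[Appendix A]{Ahle} use its factorization to
prove lower bounds for tensor sketches. The contribution here is to observe that
the bound of \cite{FTHZL} comes from the exact value at this vector, and that the
majorant argument therefore proves it.

Section \ref{sec:format} fixes the notation. Section \ref{sec:ttrp} contains the
complete proof, followed by two by-products. Section \ref{sec:compare} compares
it with the earlier arguments, and section \ref{sec:conclusion} concludes.

\section{Tensor train format}\label{sec:format}

We keep the notation of \cite{FTHZL}, so that $\bx(j)$ and $\bR(i,j)$ are
entries of a vector and a matrix, and $\otimes$ is the Kronecker product. The
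all-ones vector of length $n$ is $\one_n$. Let $M=m_1\cdots m_d$ and
$N=n_1\cdots n_d$. Rows are labeled by $i=(i_1,\dots,i_d)$ and columns by
$j=(j_1,\dots,j_d)$, with $1\le i_k\le m_k$ and $1\le j_k\le n_k$. We order the
labels lexicographically; another order only permutes coordinates and changes
none of the norms below.

A matrix is in the TT-format \cite{Ose} if
\begin{equation}\label{eq:tt}
  \bR(i,j)=\bR_1(i_1,j_1)\cdots\bR_d(i_d,j_d),
\end{equation}
where the slice $\bR_k(i_k,j_k)$ of the $k$-th TT-core has size
$r_{k-1}\times r_k$ and $r_0=r_d=1$. If all the TT-ranks $r_k$ are one, the
slices are scalars and $\bR_k$ is an $m_k\times n_k$ matrix. Then \eqref{eq:tt}
says that $\bR=\bR_1\otimes\cdots\otimes\bR_d$, as noted in
\cite[Appendix A]{FTHZL}. For vectors $\bz_k\in\mathbb R^{n_k}$, the mixed-product
rule and the multiplicativity of the Euclidean norm give
\begin{equation}\label{eq:kron}
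  \norm{\bR(\bz_1\otimes\cdots\otimes\bz_d)}_2
  =\norm{\bR_1\bz_1\otimes\cdots\otimes\bR_d\bz_d}_2
  =\prod_{k=1}^d\norm{\bR_k\bz_k}_2 .
\end{equation}

\section{Tensor train random projection}\label{sec:ttrp}

\begin{definition}[TTRP \cite{FTHZL}]\label{def:ttrp}
Let $\bR_k\in\mathbb R^{m_k\times n_k}$, $k=1,\dots,d$, be independent random
matrices, each with independent entries of mean zero and variance one. The
tensor train random projection of $\bx\in\mathbb R^N$ is
\[
  \f(\bx):=\frac1{\sqrt M}\bR\bx,\qquad \bR=\bR_1\otimes\cdots\otimes\bR_d .
\]
\end{definition}

In \cite{FTHZL} the entries are also identically distributed, which we do not
need. We begin with the mean, for which the argument is the standard one
(compare \cite[Lemma 3.1]{SGTU}).

\begin{theorem}\label{thm:mean}
For every $\bx\in\mathbb R^N$, we have $\E\norm{\f(\bx)}_2^2=\norm{\bx}_2^2$.
\end{theorem}

\begin{proof}
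By \eqref{eq:tt} and independence,
$\E[\bR(i,p)\bR(i,q)]=\prod_k\E[\bR_k(i_k,p_k)\bR_k(i_k,q_k)]$, which is one if
$p=q$ and zero otherwise. Hence each of the $M$ coordinates of $\bR\bx$ has
second moment $\norm{\bx}_2^2$.
\end{proof}

The next theorem is the main result. The bound \eqref{eq:original} is that of
\cite[Theorem 2]{FTHZL}, and \eqref{eq:sharp} refines it when the mode sizes
differ.

\begin{theorem}\label{thm:var}
Suppose that every entry of the TT-cores has fourth moment $\Delta<\infty$. Let
$\bx\in\mathbb R^N$, and put $\cM=\max_j|\bx(j)|$, $m=\max_k m_k$ and
$n=\max_k n_k$. Then
\begin{align}
  \Var\big(\norm{\f(\bx)}_2^2\big)
  &\le\frac{N\cM^4}{M}\prod_{k=1}^d\big(\Delta+n_k(m_k+2)-3\big)-\norm{\bx}_2^4
  \label{eq:sharp}\\
  &\le\frac1M\big(\Delta+n(m+2)-3\big)^dN\cM^4-\norm{\bx}_2^4 .
  \label{eq:original}
\end{align}
\end{theorem}

\begin{proof}
Consider a product of four entries of one TT-core, with repetitions allowed. If
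some entry occurs exactly once, the product has expectation $0$. Otherwise two
entries occur twice each, or one entry occurs four times, and the expectation is
$1$ or $\Delta$, respectively. By \eqref{eq:tt} and the independence of the
TT-cores, every coefficient in
\begin{equation}\label{eq:expand}
  \E\norm{\bR\bx}_2^4=\sum_{i,i'}\sum_{p,q,u,v}
  \E\big[\bR(i,p)\bR(i,q)\bR(i',u)\bR(i',v)\big]\,\bx(p)\bx(q)\bx(u)\bx(v)
\end{equation}
is a product of $d$ such expectations, and so is nonnegative. Bounding each
$\bx(p)\bx(q)\bx(u)\bx(v)$ by $\cM^4$ gives
\begin{equation}\label{eq:majorant}
  \E\norm{\bR\bx}_2^4\le\cM^4\,\E\norm{\bR\one_N}_2^4
  =\cM^4\prod_{k=1}^d\E\norm{\bR_k\one_{n_k}}_2^4,
\end{equation}
where the equality follows from $\one_N=\one_{n_1}\otimes\cdots\otimes\one_{n_d}$,
\eqref{eq:kron} and independence.

The coordinates of $\bR_k\one_{n_k}$ are the $m_k$ independent row sums of
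$\bR_k$. Each has second moment $n_k$ and, by the three cases above, fourth
moment $n_k\Delta+3n_k(n_k-1)$. Therefore
\begin{equation}\label{eq:core}
\begin{aligned}
  \E\norm{\bR_k\one_{n_k}}_2^4
  &=m_k\big(n_k\Delta+3n_k(n_k-1)\big)+m_k(m_k-1)n_k^2\\
  &=m_kn_k\big(\Delta+n_k(m_k+2)-3\big).
\end{aligned}
\end{equation}
By Theorem \ref{thm:mean}, the variance equals
$M^{-2}\,\E\norm{\bR\bx}_2^4-\norm{\bx}_2^4$, so \eqref{eq:majorant} and
\eqref{eq:core} give \eqref{eq:sharp}. The factors of the product in
\eqref{eq:sharp} are positive and increase with $m_k$ and $n_k$, which gives
\eqref{eq:original}.
\end{proof}

This completes the proof of the main result. The two propositions below are
further consequences of \eqref{eq:expand}, under the hypotheses of
Theorem \ref{thm:var}.

The only inequality behind \eqref{eq:sharp} is the one in \eqref{eq:majorant},
and it is an equality for constant vectors. In particular, when $M=m^d$ and
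$N=n^d$, the constant found in \cite{FTHZL} is the best possible for every
distribution of the entries. All the extremal vectors can be listed.

\begin{proposition}\label{prop:equality}
Equality holds in \eqref{eq:sharp} if and only if
$\bx=\cM\,\bsig_1\otimes\cdots\otimes\bsig_d$ for some sign vectors
$\bsig_k\in\{-1,1\}^{n_k}$.
\end{proposition}

\begin{proof}
The case $\bx=0$ is trivial, so we scale to $\cM=1$. Call $(p,q,u,v)$
\emph{paired} if, for each $k$, the indices $p_k,q_k,u_k,v_k$ split into two
pairs of equal indices. In \eqref{eq:expand}, only paired quadruples have nonzero
coefficients, and each of them has a positive coefficient when $i=i'$. Thus
equality holds if and only if
\begin{equation}\label{eq:paired}
  \bx(p)\bx(q)\bx(u)\bx(v)=1\quad\text{for every paired }(p,q,u,v).
\end{equation}
A Kronecker product of sign vectors satisfies \eqref{eq:paired}.

Conversely, \eqref{eq:paired} with $p=q=u=v$ shows that $\bx$ is a sign vector,
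which settles $d=1$. For $d>1$, write a column label as $(a,b)$ with $a=j_1$ and
$b=(j_2,\dots,j_d)$, and fix one value $b_0$ of $b$. The quadruple
$(a,b),(a,b_0),(1,b_0),(1,b)$ is paired, so
\[
  \bx(a,b)=\bsig_1(a)\,\bx(1,b),\qquad\text{where }
  \bsig_1(a):=\bx(a,b_0)\,\bx(1,b_0).
\]
The slice $\bx(1,:)$ satisfies \eqref{eq:paired} with $d-1$ modes, and the claim
follows by induction.
\end{proof}

Jensen's inequality gives $\Delta\ge1$, with equality for the Rademacher
distribution, which is uniform on $\{-1,1\}$. Feng et al.\ choose this
distribution because it minimizes the upper bound \eqref{eq:original}. It also
minimizes the variance.

\begin{proposition}\label{prop:rademacher}
For fixed $\bx$ and fixed mode sizes, $\Var\big(\norm{\f(\bx)}_2^2\big)$ depends
on the distribution of the TT-cores only through $\Delta$, and it is
nondecreasing in $\Delta$.
\end{proposition}

\begin{proof}
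Allow the entries of $\bR_k$ to have their own fourth moment $\Delta_k$. Then
\eqref{eq:expand} is a function of $\Delta_1,\dots,\Delta_d$ that is affine in
each of them. The terms containing $\Delta_1$ are those with $i_1=i_1'$ and
$p_1=q_1=u_1=v_1$, so the slope in $\Delta_1$ is
\[
  m_1\sum_{a=1}^{n_1}
  \E\norm{(\bR_2\otimes\cdots\otimes\bR_d)\,\bx(a,:)}_2^4\ \ge 0,
\]
where the slice $\bx(a,:)$ is read as a column vector and an empty Kronecker
product is $1$. The same holds for each $\Delta_k$. We may therefore raise the
fourth moments one at a time, and the mean stays fixed by Theorem \ref{thm:mean}.
\end{proof}

\section{Comparison with earlier arguments}\label{sec:compare}

The values $0$, $1$, $\Delta$ of the mixed moments and the estimate
$|\bx(j)|\le\cM$ are also used in \cite{FTHZL}. There the terms are first
enumerated across all $d$ modes and then estimated. In \eqref{eq:majorant} the
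estimate comes first, and the resulting sum is recognized as
$\E\norm{\bR\one_N}_2^4$. The dependent rows of $\bR$ then never have to be
compared, and the counting takes place in a single TT-core, whose rows are
independent.

The core-by-core method rests on the following lemma of Rakhshan and Rabusseau
(\cite[Lemma 4]{RR20} and \cite[Lemma 4]{RR21}). If $\bR_k$ has independent
standard Gaussian or Rademacher entries and the matrix $\boldsymbol X$ is
independent of $\bR_k$, then
$\E\norm{\bR_k\boldsymbol X}_F^4\le m_k(m_k+2)\,\E\norm{\boldsymbol X}_F^4$,
where $\norm{\cdot}_F$ is the Frobenius norm. Applying it to each mode in turn
gives
\begin{equation}\label{eq:l2}
  \E\norm{\f(\bx)}_2^4\le C\norm{\bx}_2^4\quad\text{for all }\bx\in\mathbb R^N,
\end{equation}
with $C=\prod_k(1+2/m_k)$. On the other hand, \eqref{eq:sharp} can be rewritten as
\begin{equation}\label{eq:cube}
  \E\norm{\f(\bx)}_2^4\le C_*N^2\cM^4,\qquad
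  C_*=\prod_{k=1}^d\Big(1+\frac2{m_k}+\frac{\Delta-3}{m_kn_k}\Big).
\end{equation}
Since $\norm{\bx}_2^4\le N^2\cM^4$, with equality at $\bx=\one_N$, the bound
\eqref{eq:l2} is at least as strong as \eqref{eq:cube} exactly when $C\le C_*$.

For Gaussian TT-cores, $\Delta=3$ and $C=C_*$. In that case the lemma gives
Theorem \ref{thm:var}, and it gives a better bound when the entries of $\bx$
differ in size. For Rademacher TT-cores the constant in the lemma is too large
and has to be refined. When $M=1$ and $N=n^d$, the required value is
$C_*=(3-2/n)^d$, the constant that appears in \cite[Theorems 5 and 7]{MA}.

For $\Delta>3$ and $N>1$, no refinement of \eqref{eq:l2} suffices. Indeed, take
$\bx$ to be a coordinate vector. The norm of a column of $\bR_k$ has fourth
moment $m_k\Delta+m_k(m_k-1)$, so by \eqref{eq:kron} any constant valid in
\eqref{eq:l2} satisfies
\[
  C\ge\prod_{k=1}^d\Big(1+\frac2{m_k}+\frac{\Delta-3}{m_k}\Big)>C_* .
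\]
This range includes the very sparse distributions of \cite{LHC}, whose entries
equal $\pm\sqrt s$ with probability $1/(2s)$ each and vanish otherwise, so that
$\Delta=s$ is large. The proof in section \ref{sec:ttrp} treats all values of
$\Delta$ at once.

\section{Conclusion}\label{sec:conclusion}

The variance bound of Feng, Tang, He, Zhou and Liao follows from two facts: the
mixed fourth moments of the projection matrix are nonnegative, and the all-ones
vector is a Kronecker product. The same expansion shows that the refined bound
\eqref{eq:sharp} is attained exactly at multiples of Kronecker products of sign
vectors, and that the Rademacher distribution is optimal for each input. For
equal mode sizes, an improvement of the bound must therefore use more
information about the data than the size of its largest entry.

\end{document}
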